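\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\artanh}{artanh}

\title{Linear Bernoulli factories in a bounded number of batches via a beta mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several exact sampling algorithms must turn ${\rm Bernoulli}(p)$ variates into one ${\rm Bernoulli}(ap)$ variate, knowing only that $ap\le 1-\omega$. In the factory of Flegal and Herbei, the number $N$ of inputs has a distribution free of $p$, but its tail is of order $1/n$ and its mean is infinite. Huber obtained a mean of at most $7.57a/\omega$ with a sequential algorithm. We construct a factory that chooses $N$ before seeing any input and has mean below $6a/\omega$. We then determine how light the tail of $N$ can be when the inputs are requested in $d$ batches. For concave $\phi$, a tail $O(e^{-\phi(n)})$ is attainable if and only if $\int_1^\infty \phi_d(t)^{1/2}t^{-3/2}dt<\infty$, where $\phi_d$ is the $d$-fold composition of $\phi$. Every attainable tail is compatible with a mean below $6a/\omega$. In particular, the tail $\exp\{-n/(\log n)^\beta\}$ is attainable exactly when $\beta>2/d$, and no bounded number of batches gives an exponential tail.
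\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose we can observe i.i.d.\ ${\rm Bernoulli}(p)$ variates, with $p$ unknown, and we need a single ${\rm Bernoulli}(ap)$ variate. Here $a>1$ is given, and it is known that $ap\le1-\omega$ for some $\omega\in(0,1)$. An algorithm for this task is called a linear Bernoulli factory. The problem comes from exact sampling of regenerative processes \citep{AGT}, and such factories now serve as subroutines in many other algorithms \citep[see, e.g.,][]{CR,PN}. In exact sampling each input costs a tour of a Markov chain. Hence there are two goals: (i) the number $N$ of inputs should have a small mean and a light tail, and (ii) the inputs should be requested in a few batches, so that the tours can be simulated in parallel.

Existence of a factory follows from \citet{KO}. \citet{NP} obtain an exponential tail for $N$, and \citet{LKPR} make their approach implementable using reverse time martingales. \citet{FH} apply the latter algorithm to a smooth extension of $ap$. Their Theorem~1 gives
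\begin{equation}\label{eq:FH}
\Pr(N>n)=\frac{a^2}{n\delta\sqrt{2e}},\qquad 0<\delta<\omega,
\end{equation}
at the sample sizes $n$ visited by the algorithm. The distribution of $N$ is free of $p$, which is equivalent to using a single batch (Remark~\ref{rem:free}). However, \eqref{eq:FH} implies $E(N)=\infty$.

Later work concentrates on the first goal. \citet{TB} reduce the cost empirically. \citet{H16} proves $E(N)\le9.5a/\omega$ for a random walk algorithm and gives a lower bound of the same order. \citet{H17} lowers the constant to $7.57$, the smallest published constant we know of that holds for all $a$ and $\omega$. Both of Huber's algorithms use each input to decide whether to request another. \citet{M19} proves the information bound $E(N)\ge a(1-p)/(1-ap)$ for factories with exponential tails. \citet{HNP} relate polynomial tails to the smoothness of a general target function, with no restriction on the number of batches.

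Here we address the two goals together. Theorem~\ref{th:mean} gives a one-batch factory with $E(N)\le5.99a/\omega$. It keeps the $p$-free running time of \eqref{eq:FH} and improves on the bound of \citet{H17}. For one batch, the constant cannot be reduced below $2.4$.

Theorem~\ref{th:tail} is an integral test that decides which tails are possible with $d$ batches. For $d=1$, it shows that the rate $1/n$ in \eqref{eq:FH} can be replaced by $\exp\{-n/(\log n)^{2+\epsilon}\}$ for any $\epsilon>0$, but not by $\exp\{-n/(\log n)^2\}$. Each additional batch permits strictly lighter tails, while the exponential tail of \citet{NP} requires an unbounded number of batches.

Section~\ref{sec:mix} represents $ap$ as a mixture of beta distribution functions and states the algorithm. Section~\ref{sec:mean} bounds the mean and gives a numerical comparison. Section~\ref{sec:tail} presents the integral test, and Section~\ref{sec:dis} discusses limitations. The longer proofs are in the appendices.

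\section{Bernoulli factories via a mixture distribution}\label{sec:mix}

Throughout, $a>1$, $0<\omega<1$, $r=1-\omega$ and $p_0=r/a$. Under $\Pr_p$ the inputs $W_1,W_2,\dots$ are i.i.d.\ ${\rm Bernoulli}(p)$, and $S_n=W_1+\dots+W_n$. Independent auxiliary randomness is available at no cost.

A \emph{$d$-batch factory} chooses integers $0=N_0\le N_1\le\dots\le N_d=N$, where $N_i$ is a function of the auxiliary randomness and the first $N_{i-1}$ inputs. Its output $B\in\{0,1\}$ is a function of the auxiliary randomness and the first $N$ inputs. We require $\Pr_p(B=1)=ap$ for all $p\in[0,p_0]$.

\begin{remark}\label{rem:free}
For a one-batch factory the distribution of $N$ is free of $p$. Conversely, suppose a sequential factory has this property on $[0,p_0]$. Linear independence of the Bernstein polynomials gives $\Pr(N=n\mid S_n=k)=\Pr(N=n)$ for all $k$. We may therefore draw $N=n$ first, observe $S_n$, and output $1$ with probability $\Pr(B=1\mid N=n,S_n)$, which is free of $p$ by sufficiency. This is a one-batch factory with the same distribution of $N$.
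\end{remark}

\subsection{A mixture representation of $ap$}

The idea of drawing the sample size in advance appears in \citet{KO} and \citet{W99}. We obtain its distribution by stopping a P\'olya urn. Let $U\sim{\rm Uniform}(0,1)$. Given $U$, let $V_1,V_2,\dots$ be i.i.d.\ ${\rm Bernoulli}(U)$, and put $K_n=V_1+\dots+V_n$. These variables are unrelated to the inputs.

A \emph{rule} is a stopping time $\tau\in\{0,1,\dots,\infty\}$ for $V_1,V_2,\dots$, possibly using independent randomization. We call $\tau$ \emph{admissible} for $(a,\omega)$ if
\begin{equation}\label{eq:adm}
\Pr(\tau=\infty,\,U\le p_0)=0\qquad\text{and}\qquad a\Pr(\tau<\infty)\le1 .
\end{equation}
Thus $\tau$ is a test of power one, in the sense of \citet{R70}, whose average error probability is controlled. Define the weights
\[
w(n,k)=a\Pr(\tau=n-1,\,K_{n-1}=k),\qquad 0\le k<n .
\]

\noindent\hrulefill
\begin{algorithm}\label{alg}\mbox{}
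\begin{enumerate}
\item Select the pair $(n,k)$ with probability $w(n,k)$. With the remaining probability, set $N=0$, output $B=0$ and stop.
\item Request $N=n$ inputs.
\item Output $B=I(S_n>k)$.
\end{enumerate}
\end{algorithm}
\vspace*{-3mm}
\noindent\hrulefill

\begin{lemma}\label{lem:mix}
If $\tau$ is admissible, then Algorithm~\ref{alg} is a one-batch factory, and $\Pr(N>n)=a\Pr(n\le\tau<\infty)$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Given $V_1,\dots,V_{n-1}$ and the randomization, $U$ is ${\rm Beta}(k+1,n-k)$ with $k=K_{n-1}$. This distribution gives mass $\Pr_p(S_n>k)$ to $[0,p]$. Hence, for $p\le p_0$,
\[
\sum_{n,k}w(n,k)\Pr\nolimits_p(S_n>k)=a\Pr(\tau<\infty,\,U\le p)=ap .
\]
The formula for the tail follows from the definition of $w$.
\end{proof}

\subsection{Prescribing the batch size}

Let $0=F_0\le F_1\le\dots\le1$. The \emph{greedy rule} for $(F_n)$ proceeds as follows. At time $n-1$ it stops those surviving paths with the smallest values of $K_{n-1}$, randomizing at the threshold so that their total probability is $(F_n-F_{n-1})/a$. Then $a\Pr(\tau<n)=F_n$, so only the first condition in \eqref{eq:adm} is in question. To study it, define
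\[
Y_n(k)=F_n+a\Pr(\tau\ge n,\,K_{n-1}<k),\qquad 0\le k\le n .
\]
This is nondecreasing in $k$ and lies in $[0,a]$. For a function $y$ on $\{0,\dots,n-1\}$, write
\[
Dy(k)=\frac kn\,y(k-1)+\frac{n-k}n\,y(k),\qquad 0\le k\le n,
\]
where a term with coefficient zero is omitted.

\begin{lemma}\label{lem:greedy}
For the greedy rule, $Y_1(k)=\max\{F_1,ak\}$ and $Y_n=\max\{F_n,DY_{n-1}\}$ for $n\ge2$. Moreover,
\begin{equation}\label{eq:EY}
E_pY_n(S_n)=F_n+a\Pr(\tau\ge n,\,U\le p)=ap+a\Pr(\tau<n,\,U>p).
\end{equation}
\end{lemma}

\begin{proof}
The formula for $Y_1$ is immediate. Given the past and $K_{n-2}=k-1$, we have $V_{n-1}=1$ with probability $k/n$. Therefore
\[
a\Pr(\tau\ge n-1,\,K_{n-1}<k)=DY_{n-1}(k)-F_{n-1}.
\]
The greedy step subtracts $F_n-F_{n-1}$ from this quantity and takes the positive part, which gives the recursion. The first equality in \eqref{eq:EY} is the beta calculation in Lemma~\ref{lem:mix}. The second uses $F_n=a\Pr(\tau<n)$.
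\end{proof}

\section{Expected number of inputs}\label{sec:mean}

\subsection{An explicit batch size distribution}

Define
\[
q(x)=e^x-1-x,\qquad \Theta(s)=\int_0^\infty e^{-y}\{s-q(y)\}^+dy,\qquad \ell=\Big(\frac2\omega+\frac1{1-\omega}\Big)^{-1}.
\]
The function $\Theta$ is increasing on $[0,\infty)$, and direct integration gives
\begin{equation}\label{eq:Theta}
\Theta(q(x))=2(\sinh x-x)=q(x)-q(-x),\qquad x\ge0 .
\end{equation}
Since $q(y)\ge y^2/2$ for $y\ge0$, we also have $\Theta(s)\le\min\{s,s^{3/2}\}$.

\begin{proposition}\label{pr:basic}
The greedy rule for $F_n=\{1-\ell\,\Theta(a/(\omega\ell n))\}^+$, $n\ge1$, is admissible. The resulting factory has $\Pr(N>n)=1-F_n\le\ell^{-1/2}\{a/(\omega n)\}^{3/2}$. For every $x>0$ with $q(x)\ge1/\ell$,
\begin{equation}\label{eq:basic}
E(N)\le1+\Big(x+\frac32\Big)\frac a\omega .
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:basic}. As $\omega\to0$, the value of $x$ in \eqref{eq:basic} grows like $\log(1/\omega)$. We remove this factor by running a second rule alongside the first. The second rule stops early when $U$ is far below $p_0$, and it uses only a twentieth of the permitted error probability.

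\begin{theorem}\label{th:mean}
For every $a>1$ and $0<\omega<1$ there is an admissible rule for which Algorithm~\ref{alg} satisfies
\[
E(N)\le5.99\,\frac a\omega .
\]
The output is ${\rm Bernoulli}(ap)$ whenever $ap\le1-\omega$, and $N$ is independent of the inputs.
\end{theorem}

The next result shows that, for large $a$ and small $\omega$, this is within a factor $2.5$ of the best one-batch factory. Both results are proved in Appendix~\ref{app:mean}.

\begin{proposition}\label{pr:lower}
Fix $a>1$. For all sufficiently small $\omega$, every one-batch factory has $E(N)\ge2.4(a-1)/\omega$.
\end{proposition}

\subsection{Numerical comparison}

Consider $\omega=1/5$, the value used by \citet{FH}. Then $1/\ell=11.25<q(2.71)$, so \eqref{eq:basic} gives $E(N)\le1+21.05a$. Table~\ref{tab} compares this with earlier figures. Our bound on the mean is well below the minimum number of inputs needed by \citet{FH}. It is also below both sequential bounds, except at $a=2$, where the tuned bound of \citet{H16} is smaller.

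\begin{table}[ht]
\centering
\caption{Number of inputs per output when $\omega=1/5$.}\label{tab}
\begin{tabular}{l|rrrr}
$a$ & 2 & 5 & 10 & 20\\ \hline
\citet{FH}, minimum & 256 & 2048 & 8192 & 32768\\
\citet{H16}, tuned bound on the mean & 35.6 & 133.7 & 296.9 & 623.2\\
\citet{H17}, bound on the mean & 75.7 & 189.3 & 378.5 & 757.0\\
One batch, bound \eqref{eq:basic} on the mean & 43.1 & 106.3 & 211.5 & 422.0
\end{tabular}
\end{table}

\section{Tail probabilities}\label{sec:tail}

Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, concave, increasing and unbounded, with $\phi(0)=0$. Put $\phi_1=\phi$ and $\phi_{i+1}=\phi_i\circ\phi$. Every $\phi_i$ has the same properties, and so
\begin{equation}\label{eq:conc}
\phi_i(\lambda t)\le\lambda\phi_i(t)\qquad\text{for }\lambda\ge1 .
\end{equation}

\begin{theorem}\label{th:tail}
Let $a>1$, $0<\omega<1$ and $d\ge1$. The following are equivalent.
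\begin{enumerate}
\item[(i)] Some $d$-batch factory has $\Pr_p(N>n)=O(e^{-\phi(n)})$ for at least one $p\in(0,p_0]$.
\item[(ii)] Some $d$-batch factory has
\[
\sup_{p\le p_0}E_p(N)<\frac{6a}\omega\qquad\text{and}\qquad\sup_{p\le p_0}E_p\,e^{\phi(N)}<\infty .
\]
\item[(iii)] $\displaystyle\int_1^\infty\frac{\sqrt{\phi_d(t)}}{t^{3/2}}\,dt<\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:tail} contains the proof. The reason for (iii) is as follows. A factory can also be run when $p>p_0$, and its success probability must depart from $ap$ before $ap$ exceeds one. For such $p$ the tail of $N$ is still controlled, with each batch costing one composition of $\phi$. If the integral diverges, the success probability is quasi-analytic, and it cannot depart from $ap$.

\begin{corollary}\label{cor}
Let $\beta\ge0$ and $c>0$. There is a $d$-batch factory with
\[
\sup_{p\le p_0}\Pr\nolimits_p(N>n)=O\big(\exp\{-cn/(\log n)^\beta\}\big)
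\]
if and only if $\beta>2/d$.
\end{corollary}

\begin{proof}
Take $\phi(t)=ct/(\log t)^\beta$ for large $t$, extended linearly to the origin. Then $\phi_d(t)\sim c^dt/(\log t)^{d\beta}$, so (iii) holds exactly when $d\beta>2$.
\end{proof}

\begin{remark}
The choice $\beta=2/d$ gives a tail that is attainable with $d+1$ batches but not with $d$. The choice $\beta=0$ excludes exponential tails for every $d$. By Remark~\ref{rem:free}, the case $d=1$ applies to every factory whose running time distribution is free of $p$.
\end{remark}

\section{Discussion}\label{sec:dis}

Algorithm~\ref{alg} can replace the factory in the exact sampler of \citet{FH}. All tours needed for one acceptance decision can then be started together, and their expected number is finite. Our results concern this step only, and they do not bound the total cost of that sampler.

As in earlier work, we count inputs rather than arithmetic. The rules behind Theorem~\ref{th:mean} stop with a probability depending only on $(n,K_n)$. Their weights up to level $n$ can therefore be tabulated by a forward recursion in $O(n^2)$ operations and reused. Step~1 can be carried out by inversion, because the partial sums of the weights and our tail bounds bracket the total weight to any accuracy.

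We have not determined the best constant for one batch, which lies between $2.4$ and $5.99$. Sequential factories are not subject to Proposition~\ref{pr:lower} and may be cheaper on average. For example, when $ap$ is known to be small, \citet{H17} needs only about $a$ inputs. Finally, Theorem~\ref{th:tail} identifies the attainable rates for fixed $a$ and $\omega$, but not the best multiplicative constants in the tail bounds.

\appendix

\section{Proof of Proposition~\ref{pr:basic}}\label{app:basic}

We dominate $Y_n$ by an explicit solution of the linear recursion. This is a discrete form of the method of images for boundary crossing problems \citep{D82,L86}.

\subsection{Solutions of the linear recursion}

For real $m>0$ and $0\le k\le n$, let $\Lambda_n^m(k)=\prod_{i=k+1}^n(1+m/i)$. Then $\Lambda^m_n(k)\to p^{-m}$ if $n\to\infty$ and $k/n\to p>0$. Direct calculation gives
\begin{gather}
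D\Lambda^m_{n-1}(k)=\Lambda^m_n(k)\ \ (k\ge1),\qquad D\Lambda^m_{n-1}(0)\le\Lambda^m_n(0),\label{eq:L1}\\
\Lambda^{m+1}_n(k)=\frac{n+m+1}{k+m+1}\,\Lambda^m_n(k),\qquad
\Lambda^m_n(k)-\Lambda^m_n(k+1)=\frac mn\,\Lambda^{m+1}_{n-1}(k).\label{eq:L2}
\end{gather}
Also, $D$ maps the function $k/(n-1)$ to $k/n$. For $m\ge1$ and $c=(m+1)/2$, convexity of $\artanh$ on $[0,1)$ yields
\[
\log\Big(1+\frac mi\Big)=2\artanh\frac m{2i+m}\ge2m\artanh\frac1{2i+m}=m\log\frac{i+c}{i+c-1}.
\]
Summing over $i$,
\begin{equation}\label{eq:L3}
\Lambda^m_n(k)\ge\Big(\frac{n+c}{k+c}\Big)^m .
\end{equation}

\subsection{Admissibility}

Take $m=2/\omega-1>1$. Then $c=1/\omega$, $m-c=r/\omega$, $m-1=r(m+1)$ and $\ell=r/m$. Define
\[
\bar Y_n(k)=\frac{ak}n+p_0^{m-1}\Lambda^{m-1}_n(k)-rp_0^m\Lambda^m_n(k),\qquad
R_n=\{0\le k\le n: k+m\ge p_0(n+m)\}.
\]

\emph{Step 1: $\bar Y_n(k)\ge\max\{F_n,ak/n\}$ for $k\in R_n$.} Put
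\[
y=\frac{k+m}{p_0(n+m)}\ge1,\qquad z=\frac{k+c}{np_0},\qquad v=\frac a{\omega n}.
\]
Then $ak/n=rz-v$ and $y(1+m/n)=z+v$. In particular $z+v\ge1$. By \eqref{eq:L2} and \eqref{eq:L3},
\[
\bar Y_n(k)-\frac{ak}n=p_0^m\Lambda_n^m(k)(y-r)\ge z^{-m}\Big(1+\frac{mc}n\Big)(y-r)\ge z^{-m}(z+v-r)>0,
\]
where the second inequality uses $c(y-r)\ge y$. Therefore
\begin{equation}\label{eq:gap}
1-\bar Y_n(k)\le v(1-z^{-m})-G(z),\qquad G(z)=rz-1+z^{-m}(z-r).
\end{equation}
If $z<1$, then $v\ge1-z$ shows that the right side is at most
\[
(1+r)(1-z)-\omega(z^{-m}-1)\le(1-z)(1+r-\omega m)=0 .
\]
If $z\ge1$, let $x=m\log z$. We have $G(1)=0$ and
\[
G'(z)=r\big[1-z^{-m}\{1+m(1-1/z)\}\big]\ge r\{1-e^{-x}(1+x)\}=re^{-x}q(x).
\]
Since $dz/dx\ge1/m$, this gives $G(z)\ge\ell\int_0^xe^{-t}q(t)\,dt$. The right side of \eqref{eq:gap} is then at most
\[
\ell\int_0^xe^{-t}\{v/\ell-q(t)\}\,dt\le\ell\,\Theta(v/\ell).
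\]
Together with $\bar Y_n(k)>0$, these bounds give $\bar Y_n(k)\ge F_n$.

\emph{Step 2: if $j\ge0$, $j\notin R_n$ and $j+1\in R_n$, then $\bar Y_n(j+1)\le\bar Y_n(j)$.} By \eqref{eq:L2},
\[
\frac na\{\bar Y_n(j+1)-\bar Y_n(j)\}=1-p_0^m\Lambda^m_{n-1}(j)\Big[m+1-m\,\frac{p_0(n+m)}{j+m+1}\Big].
\]
The bracket is at least one because $j+1\in R_n$. Next, $(1-p_0)(m-c)\ge r\ge p_0$, so $j\notin R_n$ implies
\[
j+c<p_0(n+c)-(1-p_0)(m-c)\le p_0(n-1+c).
\]
Hence $p_0^m\Lambda^m_{n-1}(j)\ge1$ by \eqref{eq:L3}, which proves the claim.

\emph{Step 3: $Y_n\le\bar Y_n$ on $R_n$.} For $n=1$ this is Step~1. Let $n\ge2$, assume the claim for $n-1$, and take $k\in R_n$. If $k\le n-1$, then $k\in R_{n-1}$, so $Y_{n-1}(k)\le\bar Y_{n-1}(k)$. If $k\ge1$, the same inequality holds at $k-1$. Indeed, either $k-1\in R_{n-1}$, or else $k\le n-1$ and Step~2 gives
\[
Y_{n-1}(k-1)\le Y_{n-1}(k)\le\bar Y_{n-1}(k)\le\bar Y_{n-1}(k-1).
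\]
Thus $DY_{n-1}(k)\le D\bar Y_{n-1}(k)$. For $k\ge1$ the right side equals $\bar Y_n(k)$ by \eqref{eq:L1}. For $k=0\in R_n$,
\[
\bar Y_n(0)-D\bar Y_{n-1}(0)=\frac rn\,p_0^{m-1}\Lambda^{m-1}_{n-1}(0)\{m+1-p_0(n-1+m)\}\ge0 .
\]
Lemma~\ref{lem:greedy} and Step~1 complete the induction.

Now let $k_n=\max\{S_n,\lceil np_0\rceil\}\in R_n$. Then $Y_n(S_n)\le\min\{a,\bar Y_n(k_n)\}$. Under $\Pr_{p_0}$ we have $k_n/n\to p_0$, and so $\bar Y_n(k_n)\to r+1-r=1$ almost surely. Bounded convergence gives $\limsup_nE_{p_0}Y_n(S_n)\le1$. Since $F_n\to1$, \eqref{eq:EY} shows $\Pr(\tau=\infty,U\le p_0)=0$. Hence $\tau$ is admissible, $a\Pr(\tau<\infty)=1$, and $\Pr(N>n)=1-F_n$.

\subsection{The mean}

For $y\ge0$ we have $q(-y)\le e^{-2y/3}q(y)$. To see this, put $u=y/3$ and note that
\[
e^{-u}q(y)-e^uq(-y)=2(\sinh2u+\sinh u-3u\cosh u)=2\sum_{j\text{ odd}}(2^j+1-3j)\frac{u^j}{j!}\ge0 .
\]
By \eqref{eq:Theta}, the derivative of $\Theta(q(y))$ is $q(y)+q(-y)$. Integration by parts therefore gives
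\[
\int_0^{q(x)}\frac{\Theta(s)}{s^2}\,ds=x-1+\frac{q(-x)}{q(x)}+\int_0^x\frac{q(-y)}{q(y)}\,dy\le x+\frac{1-e^{-2x/3}}2 .
\]
After the substitution $s=a/(\omega\ell t)$, this becomes
\begin{equation}\label{eq:int}
\int_{t_0}^\infty\ell\,\Theta\Big(\frac a{\omega\ell t}\Big)dt\le\frac a\omega\Big(x+\frac{1-e^{-2x/3}}2\Big)
\qquad\text{whenever }\frac a{\omega\ell t_0}\le q(x).
\end{equation}
Finally, $E(N)\le1+\int_0^\infty\min\{1,\ell\,\Theta(a/(\omega\ell t))\}\,dt$. Splitting this integral at $t_0=a/\omega$ proves \eqref{eq:basic}. \qed

\section{Proofs of Theorem~\ref{th:mean} and Proposition~\ref{pr:lower}}\label{app:mean}

\subsection{Theorem~\ref{th:mean} for $\omega\ge1/32$}

We apply \eqref{eq:basic}, using $1\le\omega\cdot a/\omega$ and the convexity of $1/\ell$ in $\omega$.
\begin{itemize}
\item If $1/32\le\omega\le1/8$, then $1/\ell<66<q(4.3)$, so $E(N)\le5.925a/\omega$.
\item If $1/8\le\omega\le0.9$, then $1/\ell<18<q(3.1)$, so $E(N)\le5.5a/\omega$.
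\item If $\omega>0.9$, use the rule for $\omega=0.9$, which remains admissible. There $1/\ell<12.3<q(2.8)$, so $E(N)\le1+4.3a/0.9<5.8a/\omega$.
\end{itemize}

\subsection{Theorem~\ref{th:mean} for $\omega<1/32$}

\emph{The first rule.} Let $b=1-\omega/20$, $a'=a/b$ and $\omega'=0.95\omega/b$. Then $(1-\omega')/a'=p_0$, $a'/\omega'=a/(0.95\omega)$ and $0.95\omega\le\omega'\le\omega$. Let $\tau_0$ and $\ell'$ be the rule and the constant of Proposition~\ref{pr:basic} for $(a',\omega')$. Then $\tau_0<\infty$ almost surely on $\{U\le p_0\}$, and
\begin{equation}\label{eq:tau0}
a\Pr(\tau_0<\infty)=b,\qquad a\Pr(n\le\tau_0<\infty)\le\ell'\,\Theta\Big(\frac{a'}{\omega'\ell'n}\Big).
\end{equation}

\emph{The second rule.} For $j\ge0$ put
\[
\mu_j=\frac{3}{5\omega}3^{-j},\qquad \alpha_j=\frac\omega{30}3^{-j},\qquad t_j=\frac a{9\omega^2}12^{-j},\qquad
T_j(t)=\omega+\frac{\log(25\cdot9^j)}{\mu_j}+\frac{a\mu_j}{2t}.
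\]
Let $n_0=\lceil t_0\rceil$. Let $\tau_1$ be the greedy rule, with multiplier $a$, for
\[
F_n=\Big\{1-\min_jT_j(\min\{n,n_0\})\Big\}^+,\qquad n\ge1 .
\]
Indices with $\mu_j<2$ have $T_j>1$ and do not affect $F_n$. Since $F_n$ is constant from $n_0$ on, almost surely either $\tau_1<n_0$ or $\tau_1=\infty$. Define
\[
\tilde Y_n(k)=\frac{ak}n+\sum_{j:\,\mu_j\ge2}\alpha_j\,p_0^{\mu_j-1}\Lambda_n^{\mu_j-1}(k).
\]
Fix $j$ with $\mu=\mu_j\ge2$, and let $m=\mu-1$ and $u=a(k+\mu/2)/n$. By \eqref{eq:L3} and the weighted arithmetic-geometric mean inequality,
\begin{align*}
\tilde Y_n(k)+\frac{a\mu}{2n}\ge u+\alpha_j\Big(\frac ru\Big)^m
&\ge\big\{\mu\alpha_jr^m(1+1/m)^m\big\}^{1/\mu}\\
&\ge r(2\mu\alpha_j)^{1/\mu}\ge1-\omega-\frac{\log(25\cdot9^j)}\mu ,
\end{align*}
because $2\mu_j\alpha_j=1/(25\cdot9^j)$. Thus $\tilde Y_n(k)\ge\max\{F_n,ak/n\}$. Also $D\tilde Y_{n-1}\le\tilde Y_n$ by \eqref{eq:L1}. By Lemma~\ref{lem:greedy} and induction, the array $Y_n$ of $\tau_1$ satisfies $Y_n\le\min\{a,\tilde Y_n\}$. Under $\Pr_{p_0}$, $\tilde Y_n(S_n)$ converges almost surely to a limit at most $r+\sum_j\alpha_j=r+\omega/20$. Hence \eqref{eq:EY} gives
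\[
a\Pr(\tau_1<\infty,\,U>p_0)\le\omega/20 .
\]

\emph{Combining the rules.} Let $\tau=\min\{\tau_0,\tau_1\}$, with independent randomizations. This rule is admissible, since it is almost surely finite on $\{U\le p_0\}$ and
\[
a\Pr(\tau<\infty)\le a\Pr(\tau_0<\infty)+a\Pr(\tau_1<\infty,\,U>p_0)\le1 .
\]
For $1\le n\le n_0$ and every $j$, we have $\Pr(N>n)\le1-a\Pr(\tau_1<n)\le T_j(n)$. For $n\ge n_0$, we have $\Pr(N>n)\le a\Pr(n\le\tau_0<\infty)$. Now $E(N)\le1+\int_0^\infty\Pr(N>\lceil t\rceil)\,dt$, so \eqref{eq:tau0} gives
\[
E(N)\le1+\sum_{j\ge0}\int_{t_{j+1}}^{t_j}T_j(t)\,dt+\int_{t_0}^\infty\ell'\,\Theta\Big(\frac{a'}{\omega'\ell't}\Big)dt .
\]
The first term is less than $0.032a/\omega$. The sum equals
\[
\frac a\omega\Big\{\frac19+\frac{55}{324}\Big(\frac43\log25+\frac49\log9\Big)+\frac9{20}\log12\Big\}<2.124\,\frac a\omega .
\]
For the last term, note that
\[
\frac{a'}{\omega'\ell't_0}=\frac{9\omega}{0.95\,\ell'}\le\frac9{0.95}\Big(\frac2{0.95}+\frac1{31}\Big)<20.3<q(3.2).
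\]
By \eqref{eq:int}, that term is at most $3.641a/(0.95\omega)<3.833a/\omega$. The three constants add to $5.989$. \qed

\subsection{Proposition~\ref{pr:lower}}

We may assume $E(N)<\infty$. For $p\le p_0$,
\[
1-ap=\sum_n\Pr(N=n)\,E_p\chi_n(S_n),
\]
where $\chi_n(k)=\Pr(B=0\mid N=n,S_n=k)\in[0,1]$. The derivative of $E_p\chi_n(S_n)$ is bounded by $n$, so we can differentiate term by term at $p_0$. Put
\[
\sigma^2=p_0(1-p_0),\qquad Z_n=\frac{np_0-S_n}{\sigma\sqrt n},\qquad z_n=\frac{a\sigma}{2\omega\sqrt n},\qquad \kappa=\sup_{n\ge1}z_nE_{p_0}(Z_n-z_n)^+ .
\]
Take minus the derivative of the identity at $p_0$, and subtract $a/(2\omega)$ times its value there. This gives
\[
\frac a2=\sum_n\Pr(N=n)\,E_{p_0}\Big[\chi_n(S_n)\Big(\frac{np_0-S_n}{\sigma^2}-\frac a{2\omega}\Big)\Big]\le\frac{2\omega\kappa}{a\sigma^2}\,E(N).
\]
Hence $E(N)\ge a^2\sigma^2/(4\omega\kappa)$, and $a^2\sigma^2\to a-1$ as $\omega\to0$.

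As $\omega\to0$, the fourth moments of $Z_n$ are bounded uniformly in $n$. Terms of $\kappa$ with large $z_n$ are therefore $O(z_n^{-2})$. Bounded $z_n$ forces $n\to\infty$, and then the central limit theorem applies. Thus $\limsup\kappa\le\sup_{z>0}h(z)$, where $h(z)=z[\Phi'(z)-z\{1-\Phi(z)\}]$ and $\Phi$ is the standard normal distribution function.

We have $h'(z)=\Phi'(z)-2z\{1-\Phi(z)\}$. This changes sign once, since $z\{1-\Phi(z)\}/\Phi'(z)$ is increasing, and $h'(0.62)<0$. At the maximizer $z^*<0.62$ we get $h(z^*)=z^*\Phi'(z^*)/2\le0.31\,\Phi'(0.62)<0.103$. The result follows because $1/0.412>2.4$. \qed

\section{Proof of Theorem~\ref{th:tail}}\label{app:tail}

Markov's inequality shows that (ii) implies (i). We prove the other two implications.

\subsection{Sufficiency: (iii) implies (ii)}

We use the inequality of \citet{H63} in the following form. Let $\bar X$ be the average of $n$ independent Bernoulli variables, or of $n$ draws without replacement from a population of zeros and ones. Then, for $\delta>0$, each of the events $\{\bar X-E\bar X\ge\delta\}$ and $\{\bar X-E\bar X\le-\delta\}$ has probability at most $e^{-2n\delta^2}$.

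Let $n_j=2^j$. Condition (iii) implies $\sum_j\{\phi_d(n_j)/n_j\}^{1/2}<\infty$. It also implies $\phi(t)=o(t)$, since otherwise concavity would bound $\phi$, and hence $\phi_d$, below by a positive multiple of $t$.

Choose $a_1>a$ and $p_1>p_0$ so that $\omega_1=1-a_1p_1$ is positive and $5.99/\omega_1<6/\omega$. Let $\tau^*$ be the rule of Theorem~\ref{th:mean} for $(a_1,\omega_1)$. It is almost surely finite on $\{U\le p_1\}$, and
\begin{equation}\label{eq:slack}
a\Pr(\tau^*<\infty)\le\frac a{a_1}<1,\qquad aE(\tau^*+1;\,\tau^*<\infty)\le\frac{5.99a}{\omega_1}<\frac{6a}\omega .
\end{equation}

\emph{A rule with a light tail.} Set $\eta=(p_1-p_0)/4$, $A=\eta^{-2}$, $C=3(A+1)^{d-1}$ and
\[
\delta_j=\Big\{\frac{C\phi_d(n_j)+j}{n_j}\Big\}^{1/2},\qquad \theta_j=p_0+3\eta+\sum_{i\ge j}\delta_i .
\]
The series converges. Let $J$ be large, so that in particular $\theta_J\le p_1-\eta/2$. Define $\tau=\tau^*$ if $\tau^*\le n_J$, and otherwise
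\[
\tau=\inf\{n_j: j\ge J,\ K_{n_j}\le\theta_jn_j\}.
\]
By the strong law, $\tau<\infty$ almost surely on $\{U\le p_0\}$. Splitting according to whether $U\le p_1$, and using \eqref{eq:slack},
\begin{equation}\label{eq:levelJ}
\Pr(\tau=n_J<\tau^*)\le\Pr(n_J<\tau^*<\infty)+e^{-n_J\eta^2/2}=o(1/n_J)\qquad(J\to\infty).
\end{equation}
For $j\ge J$, the event $\tau=n_{j+1}$ requires $K_{n_j}>\theta_jn_j$ and $K_{n_{j+1}}\le\theta_{j+1}n_{j+1}$. Given $K_{n_{j+1}}$, the variable $K_{n_j}$ is hypergeometric. Hence
\begin{align}
\Pr(\tau=n_{j+1})&\le e^{-2n_j\delta_j^2}=e^{-2C\phi_d(n_j)-2j},\label{eq:high}\\
\Pr\big(\tau=n_{j+1},\,K_\tau<(p_0+2\eta)n_{j+1}\big)&\le e^{-2\eta^2n_j}.\label{eq:low}
\end{align}

Let $w$ be the weights of $\tau$. Call a pair $(n,k)$ \emph{screened} if $n=n_{j+1}+1$ for some $j\ge J$ and $k\ge(p_0+2\eta)n_{j+1}$. Let $\tilde w=2w$ on screened pairs and $\tilde w=w$ on all others. By \eqref{eq:slack}, \eqref{eq:levelJ} and \eqref{eq:high}, for large $J$,
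\begin{equation}\label{eq:budget}
\sum_{n,k}\tilde w(n,k)\le1,\qquad\sum_{n,k}n\,\tilde w(n,k)<\frac{6a}\omega .
\end{equation}
In particular, $\tau$ is admissible.

\emph{The factory.} Run Algorithm~\ref{alg} with the weights $\tilde w$, but treat a screened pair as follows. Set
\[
m_d=n,\qquad m_i=\lceil A\phi(m_{i+1})\rceil\quad(i=d-1,\dots,1).
\]
Since $\phi$ is unbounded and $\phi(t)=o(t)$, taking $J$ large makes $m_1$ as large as we wish and ensures $m_1<\dots<m_d$. Request the inputs in batches ending at $m_1,\dots,m_d$. After batch $i<d$, stop and output $0$ if $S_{m_i}<(p_0+\eta)m_i$.

Let $\pi(s)$ be the probability of passing all $d-1$ checks given $S_n=s$, which is free of $p$. If $s>k$, then $s\ge(p_0+2\eta)n$, and so $\pi(s)\ge1-(d-1)e^{-2\eta^2m_1}\ge1/2$ for large $J$. If all checks are passed and $S_n>k$, output $1$ with probability $1/\{2\pi(S_n)\}$. In every other case output $0$.

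A screened pair thus yields $B=1$ with probability $\frac12\Pr_p(S_n>k)$, which offsets its doubled weight. By Lemma~\ref{lem:mix} we have a $d$-batch factory, and \eqref{eq:budget} bounds its mean.

\emph{The tail.} Consider a screened pair with $n=n_{j+1}+1\le3n_j$. For large $J$ we have $m_i\le(A+1)\phi(m_{i+1})$, so repeated use of \eqref{eq:conc} gives
\[
\phi(m_1)\le(A+1)^{d-1}\phi_d(n)\le C\phi_d(n_j).
\]
For $p\le p_0$, check $i$ is passed with probability at most $e^{-2\eta^2m_i}\le e^{-\phi(m_{i+1})}$. Given the pair, the expectation of $e^{\phi(N)}$ is therefore at most $e^{\phi(m_1)}+d-1\le de^{C\phi_d(n_j)}$. Using \eqref{eq:high} for screened pairs and \eqref{eq:low} for the other pairs with $n>n_J+1$,
\[
E_p\,e^{\phi(N)}\le e^{\phi(n_J+1)}+2ad\sum_{j\ge J}e^{-2j}+a\sum_{j\ge J}e^{\phi(3n_j)-2\eta^2n_j}.
\]
The right side is finite and free of $p$, which proves (ii).

\subsection{Necessity: (i) implies (iii)}

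\emph{A tail bound for all input probabilities.} Let $p$ be as in (i), and put $L=-\log\min\{p,1-p\}\ge\log2$. For any $u\in[0,1]$, the likelihood ratio of $m$ inputs under $\Pr_u$ against $\Pr_p$ is at most $e^{Lm}$. We claim that for each $i\le d$ there is $c_i>0$ with
\begin{equation}\label{eq:all}
\sup_{u\in[0,1]}\Pr\nolimits_u(N_i>t)=O\big(e^{-c_i\phi_i(t)}\big)\qquad(t\to\infty).
\end{equation}
This holds for $i=1$, because the distribution of $N_1$ is free of $u$. The event $\{N_i\le m,\,N_{i+1}>t\}$ depends only on the auxiliary randomness and the first $\lfloor m\rfloor$ inputs. Taking $m=\phi(t)/(2L)$ and using \eqref{eq:conc},
\[
\Pr\nolimits_u(N_{i+1}>t)\le\Pr\nolimits_u(N_i>m)+e^{Lm}\Pr\nolimits_p(N>t)
=O\big(e^{-c_i\phi_{i+1}(t)/(2L)}+e^{-\phi(t)/2}\big).
\]
Since $\phi_{i+1}(t)\le\phi_i(1)\phi(t)$ once $\phi(t)\ge1$, \eqref{eq:all} follows by induction. With $\psi=c_d\phi_d/2$, we conclude that $\sup_u\Pr_u(N>t)\le e^{-\psi(t)}$ for all large $t$.

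\emph{Quasi-analyticity.} What follows is an analogue of Beurling's theorem on functions with very good trigonometric approximations \citep[see][Chapter~VII]{K88}. The square root in (iii) arises because bounded Bernstein coefficients restrict growth off the real axis.

Suppose (iii) fails. Define $t_j$ by $\psi(t_j)=2^j$. The numbers $2^j/t_j$ are bounded by concavity. Moreover, $\int_{t_j}^{t_{j+1}}\psi(t)^{1/2}t^{-3/2}dt\le2(2^{j+1}/t_j)^{1/2}$, so
\begin{equation}\label{eq:div}
\sum_j(2^j/t_j)^{1/2}=\infty .
\end{equation}
For $u\in[0,1]$ let
\[
g(u)=\Pr\nolimits_u(B=1)-au,\qquad g_j(u)=\Pr\nolimits_u(B=1,\,N\le t_j)-au .
\]
Then $g=0$ on $[0,p_0]$, and $|g-g_j|\le e^{-2^j}$ on $[0,1]$ for large $j$. Fix $p_2\in(1/a,1)$. We will show $g(p_2)=0$, which is impossible because $ap_2>1$.

The function $g_j(u)+au$ is a polynomial whose Bernstein coefficients of degree $\lfloor t_j\rfloor$ lie in $[0,1]$. For complex $z=x+iy$ with $0<x<1$, it follows that
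\[
|g_j(z)+az|\le(|z|+|1-z|)^{t_j}\le\exp\Big\{\frac{t_jy^2}{2x(1-x)}\Big\}.
\]
Let $h_j=\epsilon(2^j/t_j)^{1/2}$. For sufficiently small $\epsilon>0$, we have $h_j\le\frac12\min\{p_0,1-p_2\}$ for all $j\ge0$, and $|g_j|\le3ae^{2^j}$ on every closed disc of radius $h_j$ centered in $[p_0,p_2]$.

In the unit disc slit along $[-1,0]$, the harmonic measure of the slit tends to one at the tip $0$. Choose $\gamma\in(0,1)$ so that it is at least $7/8$ on $(0,\gamma]$. The two-constants theorem \citep[Section~4.3]{R95} then gives the following. A polynomial bounded in modulus by $M_1$ on the closed unit disc, and by $M_0\le M_1$ on the slit, is bounded by $M_0^{7/8}M_1^{1/8}$ on $(0,\gamma]$.

Suppose now that $x\in[p_0,p_2]$ and $|g|\le e^{-2^j}$ on $[0,x]$, with $j$ large. Then $|g_j|\le2e^{-2^j}$ on $[x-h_j,x]$. Applying the preceding bound to the disc of radius $h_j$ about $x$ gives $|g_j|\le3a\exp(-\frac34\,2^j)$ on $[x,x+\gamma h_j]$. Hence there is $j_0$, independent of $x\in[p_0,p_2]$, such that for $j\ge j_0$,
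\begin{equation}\label{eq:prop}
|g|\le e^{-2^j}\text{ on }[0,x]\quad\Longrightarrow\quad|g|\le e^{-2^{j-1}}\text{ on }[0,x+\gamma h_j].
\end{equation}

Fix $j_1\ge j_0$. By \eqref{eq:div} there is $j_2$ with $\gamma\sum_{j=j_1}^{j_2}h_j>p_2-p_0$. Start from $x=p_0$ and apply \eqref{eq:prop} with $j=j_2,j_2-1,\dots$ until the interval contains $p_2$. This happens at some $j\ge j_1$, so $|g(p_2)|\le e^{-2^{j_1-1}}$. Since $j_1$ is arbitrary, $g(p_2)=0$, the required contradiction. \qed

\end{document}
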